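# A Short Proof of Support Recovery for Radar Sensing with Compressive Illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sugavanam, Baskar and Ertin states that the LASSO locates the targets of a random sparse scene observed by a multitone MIMO radar. Their proof bounds the coherence and the operator norm of the sensing matrix. It then invokes a theorem of Candès and Plan, which rests on the theory of random subdictionaries. We give a short proof that uses neither the operator norm nor these results. The main step is a lower bound on the Gram matrix of a random support, derived from the scalar inequality $g+(1-g)_+^2\ge 3/4$. A contraction argument then produces the complex LASSO solution. We obtain the same scaling in samples, tones and targets, with a slightly smaller amplitude threshold. The only outside tools are standard concentration inequalities.

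## I. Introduction

A radar that transmits a linear frequency modulated (LFM) pulse and dechirps the echo observes each reflector as a tone. In compressive illumination [1], [2], the pulse is modulated by randomly selected sinusoids. Each reflector then produces many tones, and their pattern remains identifiable after uniform sub-Nyquist sampling.

For a multi-input multi-output (MIMO) system with $N_R$ receivers and $L$ range-angle bins, Theorem 1 of [1] gives the following guarantee. With $M\gtrsim\log^3L$ samples per receiver, the LASSO finds the exact support of a random scene of $K\lesssim N_RM/\log^2L$ targets above the noise floor. This paper reproves that theorem.

The proof in [1] follows a route also taken by Strohmer and Friedlander [4]. Ten lemmas verify the hypotheses of [3, Theorem 1.3], and that theorem supplies the recovery statement. Its hardest ingredient is Tropp's bound on the conditioning of a random set of columns [6]. The simplest proof of such a bound that we know is due to Chrétien and Darses [7]. It uses Poissonization, a decoupling inequality and three applications of the matrix Chernoff bound. The recent extension by Schnass [8] also uses decoupling, as does the analysis through mean square coherence by Barg, Mazumdar and Wang [9]. All these results control both ends of the spectrum, which brings an operator norm into their hypotheses.

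We show that support recovery needs only the lower end. For a Gram matrix $G$, the positive part $(I-G)_+$ has norm at most one, however large $G$ is. One application of the matrix Chernoff bound to its columns is then enough. Table I compares the two proofs.

| Step | Route of [1], shortened using [7] | This paper |
|---|---|---|
| Entries of the Gram matrix | Hanson–Wright | Hanson–Wright |
| Operator norm | Matrix Bernstein | Not needed |
| Normalization of columns | Required | Not needed |
| Invertibility on the support | Poissonization, decoupling, three matrix Chernoff bounds | One scalar and one matrix Chernoff bound |
| LASSO optimality | Quoted from the real case [3] | Proved over $\mathbb C$ by a contraction |

*Table I. Ingredients of the two proofs.*

Several of our devices come from earlier work. The use of the Hanson–Wright inequality is from [1], and the orthogonality between angle classes appears in [5]. Mean square coherence is the parameter of [9]. Constructing a candidate on the true support and checking optimality is the method of [3], [12]. Drawing a sample from a larger sample is classical, and splitting a spectrum before sampling is used for eigenvalue approximation in [10], [11]. We have not found the one-sided argument of Lemma 2 or the treatment of phases in Lemma 3 elsewhere.

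Section II fixes the model, Section III states the guarantees, and Section IV proves them. The appendices state the inequalities we quote and settle two side questions about [1].

## II. System model

### A. System setup

There are $N_T$ transmitters, $N_R$ receivers, $N$ range bins and $M\le N$ samples per receiver. As in [1], [2], the ratio $p$ of the pulse duration to the delay interval is an integer coprime to $M$. We write
$$L=NN_TN_R\ge3,\qquad \ell=\log L,\qquad e(t)=\exp(2\pi\mathrm jt).$$
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

Tone $i\in\{0,\dots,N-1\}$ has coefficient $c_i=\gamma_i\exp(\mathrm j\phi_i)$. The $\gamma_i$ are Bernoulli variables with mean $q=N_cN_T/N$, where $N_c$ is the average number of tones per transmitter. The $\phi_i$ are uniform on $[0,2\pi)$, and all these variables are independent. A deterministic rule assigns tone $i$ to transmitter $\xi(i)\in\{0,\dots,N_T-1\}$.

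The sensing matrix $A$ of [1] has one column for each bin $s=(m,v)\in\mathbb Z_N\times\mathbb Z_{N_TN_R}$:
$$a_s=\frac{1}{\sqrt{qN}}\;r_v\otimes F_sc.\tag{1}$$
Here, for $0\le k<N_R$, $0\le n<M$ and $0\le i<N$,
$$r_v(k)=\frac{e(kv/N_R)}{\sqrt{N_R}},\qquad F_s(n,i)=\frac1{\sqrt M}\,e\!\left(\frac{ipn}{M}-\frac{m(n+i)}{N}+\frac{\xi(i)v}{N_TN_R}\right).$$

The rule $\xi$ determines the expected inner products of the columns. These are given by
$$\chi(u,d)=\frac1N\sum_{i=0}^{N-1}e\!\left(\frac{\xi(i)u}{N_T}-\frac{id}{N}\right)\cdot\frac1M\sum_{n=0}^{M-1}e\!\left(-\frac{nd}{N}\right),\qquad (u,d)\in\mathbb Z_{N_T}\times\mathbb Z_N.\tag{2}$$
Put $\mu_0=\max_{(u,d)\ne(0,0)}|\chi(u,d)|$. The analysis in [1] leaves the rule unspecified and takes $\mu_0=0$ in the proof of its Lemma 3. We require less, and call the rule *admissible* if $\mu_0\le2^{-11}/\ell$.

### B. Target model

The support $S$ of the scene $x\in\mathbb C^L$ is a uniformly random set of $K\ge1$ bins. The magnitudes $|x_s|$ are arbitrary. Given the support and the magnitudes, the phases $z_s=x_s/|x_s|$, $s\in S$, are independent and uniform on the unit circle.

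### C. Problem statement

We observe $y=Ax+w$, where $w\sim\mathcal{CN}(0,\sigma^2I)$ with $\sigma>0$, and $A,x,w$ are independent. We seek to recover $S$ by minimizing
$$J(u)=\tfrac12\|Au-y\|^2+\lambda\|u\|_1,\qquad \lambda=2\sigma\sqrt{2\ell}.\tag{3}$$
We say that *recovery succeeds* if $J$ has a unique minimizer $\hat x$, its support is $S$, and $\|\hat x-x\|_\infty<2\lambda$.

## III. Recovery guarantees

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $A$ be given by (1) with an admissible rule, let $\nu\in(0,1]$, and suppose that*
$$N_c\ge\frac{\nu N}{N_T},\qquad M\ge\frac{C_0}{\nu^2}\log^3L,\qquad K\le\frac{\nu^2}{C_0}\,\frac{N_RM}{\log^2L},\tag{4}$$
$$\min_{s\in S}|x_s|\ge8\sigma\sqrt{2\log L}.\tag{5}$$
*Then recovery succeeds with probability at least $1-11L^{-3}$.*

We deduce this from a statement about arbitrary matrices, which is also proved in full below. No constant has been optimized.

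**Theorem 2.** *Let $A$ be a fixed complex matrix with $L\ge100K$ columns, and let $H=A^*A-I$. Suppose that*
$$\max_{s,t}|H_{st}|\le\frac{2^{-10}}{\ell},\qquad \max_t\frac KL\sum_s|H_{st}|^2\le\frac{2^{-28}}{\ell}.\tag{6}$$
*For a scene that follows Section II-B and satisfies (5), recovery succeeds with probability at least $1-7L^{-3}$.*

### A. Discussion

*Comparison with the original statement.* Theorem 1 of [1] writes the three conditions in (4) with the symbol $\sim\mathcal O(\cdot)$. We read them as they are used in its proof and spelled out in the single-antenna version [2, Theorem 1], with $\nu$ any fixed positive constant. Our threshold (5) omits the factor $1/\sqrt{1-\epsilon}$ of [1]. Our proof also works for any $\ell\ge\log L$, substituted throughout. The failure probability is then at most $11\exp(-3\ell)$, which can be made arbitrarily small.

*The assignment rule.* Some condition on $\xi$ is necessary. If $N_T\ge2$ and $\xi\equiv0$, the columns $(m,v)$ and $(m,v+N_R)$ coincide, and no estimator can distinguish them. By Lemma 1 below, admissibility is, up to its constant, just the coherence bound on which [1] relies. Appendix B shows that it is automatic when $N_T=1$. It also holds for almost every rule in all dimensions allowed by (4).

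*The operator norm.* For unit columns, $\sum_s|H_{st}|^2\le\|A\|^2$. The condition $K\lesssim L/(\|A\|^2\ell)$ of [3] therefore implies the second condition in (6).

*Complex amplitudes.* The real argument in [3] writes the minimizer in closed form, using $\operatorname{sgn}\hat x=\operatorname{sgn}x$. Over $\mathbb C$ this identity fails because noise moves the phases. A complex version is stated in [4, Appendix B] with the details left to the reader. Lemma 3 accounts for the movement of the phases.

*Restricted isometry.* Theorem 2 of [1] is a separate restricted isometry claim, which plays no part in support recovery. Appendix C shows that it is false as stated.

## IV. Proofs

Lemma 1 uses the randomness of the waveform, Lemma 2 that of the support, and Lemma 3 that of the phases and noise. The concentration inequalities are stated as Lemmas 4–6 in Appendix A. For a matrix $B$, we write $B_S$ for its columns indexed by $S$. Throughout,
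$$\eta=2^{-18}/\ell .$$

**Lemma 1.** *Let $A$ be given by (1), with $q\ge\nu$ and $M\ge\ell$. Let $s=(m,v)$ and $t=(m',v')$. If $N_R$ does not divide $v'-v$, then $a_s^*a_t=0$. With probability at least $1-4L^{-3}$, all other pairs satisfy*
$$\left|a_s^*a_t-\chi\!\left(\frac{v'-v}{N_R},\,m'-m\right)\right|\le\rho:=\frac{C_1}{\nu}\sqrt{\frac{\ell}{M}},$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* The product $r_v^*r_{v'}$ is $1$ if $N_R$ divides $v'-v$ and $0$ otherwise. Consider the first case.

Write $c=Z\varepsilon$, where $Z$ is diagonal with entries $\exp(\mathrm j(\phi_i\bmod\pi))$. The variables $\varepsilon_i\in\{0,\pm1\}$ are centered, have variance $q$, and are independent of each other and of $Z$. Conditionally on $Z$,
$$a_s^*a_t=\varepsilon^{\mathsf T}B\varepsilon,\qquad B=\frac{Z^*F_s^*F_tZ}{qN}.$$
Its mean is $\operatorname{tr}(F_s^*F_t)/N$, which is the stated value of $\chi$.

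Since $p$ is coprime to $M$, any $M$ consecutive columns of $F_s$ are orthonormal. Hence $\|F_s\|^2\le\lceil N/M\rceil\le2N/M$, and likewise for $F_t$. As $B$ has rank at most $M$,
$$\|B\|\le\frac{2}{\nu M},\qquad\|B\|_F\le\frac2{\nu\sqrt M}.$$
Apply Lemma 4 with $\tau=5\ell$ and take a union bound over at most $L^2$ pairs. ∎

The next lemma replaces the theory of random subdictionaries.

**Lemma 2.** *Under the hypotheses of Theorem 2, with probability at least $1-2L^{-3}$,*
$$\max_t\sum_{s\in S}|H_{st}|^2\le\eta\qquad\text{and}\qquad A_S^*A_S\succeq\tfrac23I,\tag{7}$$
*where the maximum is over all $L$ columns.*

*Proof.* Fill a $K\times100$ array with distinct column indices chosen uniformly at random, and let $T$ be the set of its entries. Form $S$ by picking one entry from each row, uniformly and independently. By symmetry, $S$ is a uniform set of size $K$.

For fixed $t$, (6) shows that $\sum_{s\in T}|H_{st}|^2$ has terms at most $\eta/(4\ell)$ and mean at most $\eta/8$. By Lemma 5(b) and a union bound, with probability at least $1-L^{-3}$,
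$$\sum_{s\in T}|H_{st}|^2\le\eta\quad\text{for every }t.\tag{8}$$
Fix an array satisfying (8). The first half of (7) then holds.

Let $G=A_T^*A_T$, and let $W=(I-G)_+$ be obtained from $I-G$ by setting its negative eigenvalues to zero. Every eigenvalue $g$ of $G$ is nonnegative, so
$$(1-g)_+^2\le1,\qquad(1-g)_+^2\le(g-1)^2,\qquad g+(1-g)_+^2\ge\tfrac34 .$$
Since $G$ and $W$ are diagonal in a common basis, these give
$$W^2\preceq I,\qquad W^2\preceq(G-I)^2,\qquad G+W^2\succeq\tfrac34I.\tag{9}$$

By (8) and the second relation in (9), each column of $W$ satisfies $\|W_t\|^2=(W^2)_{tt}\le\eta$. Thus
$$W_SW_S^*=\sum_{t\in S}W_tW_t^*$$
is a sum of independent positive semidefinite matrices of norm at most $\eta$, one for each row of the array. Its mean is $W^2/100\preceq I/100$. By Lemma 5(a), $\|W_S\|^2\le1/12$ except with probability at most $L\exp(-1/(12\eta))\le L^{-3}$.

Restricting the third relation in (9) to the rows and columns in $S$ now gives
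$$A_S^*A_S\succeq\tfrac34I-W_S^*W_S\succeq\tfrac23I.\qquad∎$$

**Lemma 3.** *Fix $A$ and $S$ satisfying (7), with $\|a_t\|^2\le9/8$ for all $t$. Fix magnitudes satisfying (5). Then recovery succeeds with probability at least $1-5L^{-3}$ over the phases and the noise.*

*Proof.* Put $Q=(A_S^*A_S)^{-1}$ and $D=\operatorname{diag}(2/|x_s|)_{s\in S}$. By (7) and $|x_s|\ge4\lambda$,
$$\|Q\|\le\tfrac32,\qquad\|QA_S^*\|\le\sqrt{3/2},\qquad\|D\|\le\frac1{2\lambda}.$$
Let $\Pi(\zeta)=\zeta/\max(1,|\zeta|)$ be the projection onto the unit disc, applied to each coordinate. It is odd and $1$-Lipschitz. Define $h\in\mathbb C^S$ by
$$h=QA_S^*w-\lambda Q\,\Pi(2z+Dh).\tag{10}$$
The right side is a $\frac34$-contraction in $h$, so there is a unique solution $h(z,w)$. Uniqueness gives $h(-z,-w)=-h(z,w)$, and hence $\mathbb Eh=0$. Subtracting two instances of (10) gives
$$\|h(z,w)-h(z',w')\|\le5\|w-w'\|+12\lambda\|z-z'\|.$$

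Realize $z_s=e(\Phi(g_s))$ and $w=\sigma(g'+\mathrm jg'')/\sqrt2$. Here $(g,g',g'')$ is a standard real Gaussian vector and $\Phi$ is the normal distribution function. These two maps have Lipschitz constants $\sqrt{2\pi}$ and $\sigma/\sqrt2\le\lambda/4$. So $h$ is a $32\lambda$-Lipschitz function of the Gaussian vector.

Extend $h$ by zero outside $S$. By (7), each coordinate $(Hh)_t$ is $32\lambda\sqrt\eta$-Lipschitz, and it has mean zero. Lemma 6 gives
$$\mathbb P\big(|(Hh)_t|\ge\lambda/4\big)\le4\exp(-2^{-16}/\eta)=4L^{-4}.$$
Since $a_t^*w\sim\mathcal{CN}(0,\sigma^2\|a_t\|^2)$, we also have
$$\mathbb P\big(|a_t^*w|\ge3\lambda/4\big)\le\exp\!\left(-\frac{\lambda^2}{2\sigma^2}\right)=L^{-4}.$$
Hence $b=A^*w-Hh$ satisfies $\|b\|_\infty<\lambda$ with probability at least $1-5L^{-3}$. Assume that it does.

Set $\hat x=x+h$ and $f=A^*(y-A\hat x)=b-h$. Multiplying (10) by $Q^{-1}$ shows that
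$$f_s=\lambda\,\Pi\big(2\hat x_s/|x_s|\big),\qquad s\in S.$$
Therefore $|h_s|\le|b_s|+|f_s|<2\lambda\le|x_s|/2$. It follows that $|\hat x_s|>|x_s|/2$, so the argument of $\Pi$ lies outside the unit disc. We conclude that
$$f_s=\lambda\,\hat x_s/|\hat x_s|\quad(s\in S),\qquad|f_t|=|b_t|<\lambda\quad(t\notin S).$$
Expanding (3) now gives, for every $u\in\mathbb C^L$,
$$J(u)-J(\hat x)=\tfrac12\|A(u-\hat x)\|^2+\sum_t\big(\lambda|u_t|-\operatorname{Re}\bar f_tu_t\big).$$
Every term is nonnegative. If all vanish, then $u$ is supported in $S$, and $u=\hat x$ because $A_S$ is injective. ∎

*Proof of Theorem 2.* The first condition in (6) gives $\|a_t\|^2\le9/8$. Apply Lemma 2, and then apply Lemma 3 conditionally on the support and magnitudes. ∎

*Proof of Theorem 1.* Take $C_0=2^{31}C_1^2$. Then (4) gives $q\ge\nu$, $100K\le L$ and $\rho\le2^{-15}/\ell$. Condition on the event of Lemma 1. Since $\chi(0,0)=1$,
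$$\max_{s,t}|H_{st}|\le\mu_0+\rho\le2^{-10}/\ell .$$

A column of $H$ has at most $NN_T$ nonzero entries, one for each pair $(u,d)$. Parseval's identity, applied to the first factor in (2), gives $\sum_d|\chi(u,d)|^2\le1$ for each $u$. Using $\rho^2\ge1/N$ and then (4), we obtain
$$\frac KL\sum_s|H_{st}|^2\le\frac KL\big(2N_T+2NN_T\rho^2\big)\le\frac{4K\rho^2}{N_R}\le\frac{2^{-29}}{\ell}.$$
Thus (6) holds and Theorem 2 applies. The total failure probability is at most $4L^{-3}+7L^{-3}$. ∎

*Remark.* The proof in [1] applies the LASSO after normalizing the columns. That estimator is covered as well. Normalization sets the diagonal of $H$ to zero and multiplies its other entries by at most $(1-\rho)^{-1}$, so (6) still holds. It multiplies the amplitudes by at least $\sqrt{1-\rho}$. Theorem 2 then gives the threshold $8\sigma\sqrt{2\ell}/\sqrt{1-\epsilon}$ of [1] for every $\epsilon\in[\rho,1)$.

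## V. Conclusion

Support recovery for compressive illumination follows from an entrywise estimate of the Gram matrix. Positive semidefiniteness supplies the remaining spectral information, so neither the operator norm nor decoupling is needed. Lemmas 2 and 3 do not use the radar model and apply to any complex sensing matrix satisfying (6).

## Appendix A. Additional lemmas

The following three results are quoted. The complex forms of Lemmas 4 and 6 follow from the real ones by taking real and imaginary parts.

**Lemma 4** (Hanson–Wright inequality [13, Theorem 1.1]). *Let $\varepsilon$ have independent, real, centered coordinates bounded by one, and let $B$ be a complex square matrix. There is an absolute constant $C$ such that, for all $\tau>0$,*
$$\mathbb P\Big(|\varepsilon^{\mathsf T}B\varepsilon-\mathbb E\,\varepsilon^{\mathsf T}B\varepsilon|>C\big(\sqrt\tau\,\|B\|_F+\tau\|B\|\big)\Big)\le4\exp(-\tau).$$

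**Lemma 5** (Chernoff bounds).

*(a) Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. If $r\ge8\|\mathbb EY\|$, then $\mathbb P(\|Y\|\ge r)\le n\exp(-r/R)$.*

*(b) The same bound holds with $n=1$ if $Y$ is the sum of a uniform sample, drawn without replacement, from a finite list of numbers in $[0,R]$.*

Part (a) follows from [14, Theorem 1.1], which gives the bound $n(\mathrm e\|\mathbb EY\|/r)^{r/R}$, and from $\mathrm e^2<8$. Part (b) is the scalar Chernoff bound. It applies because exponential moments for sampling without replacement are at most those for sampling with replacement [15, Theorem 4].

**Lemma 6** (Gaussian concentration [16, Theorem 5.6]). *Let $F$ be a complex-valued $\Lambda$-Lipschitz function of a standard real Gaussian vector, with $\mathbb EF=0$. Then $\mathbb P(|F|\ge r)\le4\exp(-r^2/(4\Lambda^2))$ for all $r>0$.*

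## Appendix B. Admissible rules

**Proposition 1.**

*(a) If $N_T=1$, then $\mu_0=0$.*

*(b) The cyclic rule $\xi(i)=i\bmod N_T$ has $\mu_0\le N_T/M$. It has $\mu_0=0$ if $N_T$ divides both $M$ and $N$.*

*(c) Under (4), all but a fraction $4L^{-3}$ of the rules are admissible.*

*Proof.* For every rule, $\chi(0,d)=0$ when $d\ne0$. This proves (a), and we may assume $u\ne0$.

For (b), let $D_n(t)=n^{-1}\sum_{k=0}^{n-1}e(kt)$, so that
$$\chi(u,d)=D_N(u/N_T-d/N)\,D_M(-d/N).$$
One of the two arguments is at distance at least $1/(2N_T)$ from $\mathbb Z$. The first claim follows from $|D_n(t)|\le\min\{1,(2n\operatorname{dist}(t,\mathbb Z))^{-1}\}$. If $N_T$ divides $M$ and $N$, the first factor vanishes unless $d/N\equiv u/N_T\pmod 1$. In that case the second factor vanishes.

For (c), choose the $\xi(i)$ independently and uniformly. The first factor in (2) is then an average of $N$ independent centered variables of modulus one. By Hoeffding's inequality [15, Theorem 2], its modulus exceeds $r$ with probability at most $4\exp(-Nr^2/4)$. Take $r=4\sqrt{\ell/N}$, which is at most $2^{-11}/\ell$ by (4), and sum over at most $L$ pairs. ∎

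## Appendix C. The restricted isometry claim

Let $\delta_K$ be the supremum of $|\|Ax\|^2-1|$ over $K$-sparse unit vectors. Theorem 2 of [1] asserts that $\delta_K\le\delta$ with high probability once $M\ge\delta^{-2}K\log(L/K)$. In its proof, the exponent $K$ of the covering number is lost in the entropy integral [1, Lemma 5]. The following example uses Dirac combs, a familiar source of such obstructions [17].

**Proposition 2.** *Let $N_T=N_R=1$ and $p\equiv1\pmod M$. Fix $q\in(0,1]$, an integer $R\ge1$ and an even integer $d\ge2$. Set $M=dK$ and $N=RM$. Then $\mathbb P(\delta_K\le1)\to0$ as $K\to\infty$.*

Here $L/K=Rd$. For any constant $C$ and any $\delta>0$, the condition $M\ge C\delta^{-2}K\log(L/K)$ holds once $d$ is large. So no choice of constant repairs the claim.

*Proof.* Keep the columns of $A$ with range index $Rm$, $0\le m<M$. Multiply row $n$ by $e(n^2/2M)$ and column $m$ by $e(m^2/2M)$. The resulting matrix is
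$$U_{nm}=\frac1{\sqrt{qNM}}\sum_ic_i\,e\!\left(\frac{(n-m)^2+2i(n-m)}{2M}\right),$$
which is circulant because $M$ is even. Completing the square shows that its eigenvalue on the Fourier vector $\varphi_k(m)=M^{-1/2}e(km/M)$ is
$$\zeta_k=\frac{\omega}{\sqrt{qN}}\sum_ic_i\,e\!\left(-\frac{(i-k)^2}{2M}\right).$$
Here $\omega=M^{-1/2}\sum_{t=0}^{M-1}e(t^2/2M)$ is a normalized Gauss sum, of modulus one.

We have $\mathbb E\zeta_k\bar\zeta_{k'}=\mathbf 1_{k=k'}$ and $\mathbb E\zeta_k\zeta_{k'}=0$, and the summands are $O(N^{-1/2})$. By the Lindeberg central limit theorem, any fixed number of the $\zeta_k$ with distinct indices converge jointly to independent $\mathcal{CN}(0,1)$ variables.

For $0\le r<K$, the unit vector $u_r=d^{-1/2}\sum_{a=0}^{d-1}\varphi_{r+aK}$ is supported on the $K$ multiples of $d$. Thus $\delta_K\le1$ forces
$$\|Uu_r\|^2=\frac1d\sum_{a=0}^{d-1}|\zeta_{r+aK}|^2\le2\quad\text{for every }r.$$
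Let $\theta<1$ be the probability that the average of $d$ independent standard exponential variables is at most $2$. Using the first $k$ values of $r$ gives $\limsup_{K\to\infty}\mathbb P(\delta_K\le1)\le\theta^k$. Since $k$ is arbitrary, the limit is zero. ∎
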